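# Auditing Finitely Many Adversarial Agents Is a Reachability Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An agency that can audit only a fraction of its claims can be overwhelmed if enough claimants lie at once. Das, Yu and Zhang showed that, for a continuum of agents, an adaptive audit policy removes this danger once the budget passes a threshold. They left finite populations open. We show that the finite answer is different and determine it.

The answer has the following form: an anonymous policy can guarantee the outcomes that are reachable from no auditing along a path of equilibria within the budget. We prove this in the large-population limit whenever agents' responses are unique and identify the audit rates. This allows type-dependent penalties and noisy or partial verification. For the original model, we give the value in closed form and a prior-free policy that attains it up to $O(n^{-1/2})$. Truth-telling can require auditing over 99% of a finite population where 2% suffices in the continuum. Finally, although agents move only once, approximating the optimal guarantee is PSPACE-complete.

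## 1 Introduction

Benefit programs, lenders and tax authorities act on claims that they can rarely afford to check. A fixed audit capacity makes the claimants' decisions interdependent, because each additional false claim dilutes the threat against the others. One policy may therefore support both widespread honesty and widespread fraud. What can a principal guarantee if she cannot choose between them?

Das, Yu and Zhang [6] study this question for a continuum of agents with ordered types. Above a budget threshold, they conclude that the principal does as well against the worst equilibrium as she would against the best. Their *dictator* strategy plays the desired audit vector at one exact distribution of reports, and makes every other distribution a non-equilibrium. This strategy is discontinuous. The first open direction they list is to extend their guarantees to finite populations, imperfect verification and more general penalties.

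A small example shows what is at stake. A program pays $1$, $100$ or $101$ to three types, which make up 98%, 1% and 1% of applicants. A claimant who is caught lying forfeits the payment. In the continuum, the dictator strategy makes truth-telling the only equilibrium with the capacity to audit 2% of claims. Now take any finite number of applicants and the capacity to audit 99% of them. By Theorem 2 below, every anonymous policy has an equilibrium in which every applicant of the lowest type lies.

The honest outcome in this example is cheap to sustain. The expensive outcomes lie between it and the outcome with no audits, and we show that these determine the budget.

**Our contributions.** We consider $n$ agents with independent private types and $m$ possible reports. The principal commits to an anonymous adaptive policy that audits at most a fraction $b$ of the agents. They then play the Bayes–Nash equilibrium, symmetric or not, that is worst for her.

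1. We characterize the optimal guarantee as $n\to\infty$ (Theorem 1). The budget needed to guarantee a payoff above $v$ is
$$\inf_{\gamma}\ \max_{s}\ \big(\text{equilibrium audit load at }\gamma(s)\big),$$
where $\gamma$ ranges over paths of audit vectors from zero to a vector with payoff above $v$. The theorem holds for *regular* games, a class obtained by adding full-support payoff shocks of any size. The impossibility half holds for every $n$.
2. We solve the finite-agent version of the budgeted model of [6], without shocks (Theorem 2). One water-filling policy is optimal up to $O(n^{-1/2})$ for every prior, and for utility and welfare at once. The threshold for truth-telling is the largest of $m-1$ explicit barriers, of which the threshold in [6] is one.
3. We prove that approximating the optimal guarantee is PSPACE-complete (Theorem 3). It is PSPACE-hard to tell whether a budget secures almost full compliance, or almost twice that budget secures almost none. This hardness also holds with finitely many types.

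### 1.1 Related Work

The closest work is [6], whose objectives and ordered model we adopt. Estornell, Das and Vorobeychik [8] minimize the incentive to misreport in a finite population, and [6, §5.2] notes that water-filling does so in the continuum. Our policy in Section 4 is a perturbation of that rule.

Self-fulfilling evasion is well known in public finance; see Bassetto and Phelan [3]. Kapon, Del Carpio and Chassang [12] eliminate it by giving taxpayers different priorities, which anonymity rules out. Kleiman and Kilmer [13] tip a population into compliance by concentrating enforcement over time, whereas our game has a single round. Bassetto [2] stresses that a policy must remain feasible out of equilibrium. Unique implementation by rules that respond to aggregates is also studied in [1, 16]. We are not aware of an earlier path characterization of what a budget can guarantee.

On the computational side, Ebrahimi and Franceschetti [7] prove NP-hardness of allocating fixed audit rates across overlapping channels of fraud. Goldberg, Papadimitriou and Savani [9] show that finding the equilibrium selected by certain homotopy methods is PSPACE-complete. There the path is part of the question, while here it emerges from a static design problem.

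Our tools are borrowed. We use the fixed point theorem of Browder [5] and Mas-Colell [14], the homogeneity lemma of differential topology [15], the demand inversion argument of Berry, Gandhi and Haile [4], and the reconfiguration hardness of Hirahara and Ohsaka [11]. The role of continuity in passing from finite to continuum games goes back at least to Green [10].

## 2 Audit Mechanism Problem

**Basic setup.** The reports are $[m]=\{0,\dots,m-1\}$, with $m\ge2$. Each agent independently draws a type $\theta$ from a Borel prior $\mu$ on a Euclidean space, and chooses a report from a nonempty set $R(\theta)\subseteq[m]$. An *audit vector* $p\in[0,1]^m$ gives the audit probability of each report. Reporting $k$ gives the agent
$$U_{\theta,k}(p)=\operatorname{pay}(\theta,k)-p_k\operatorname{pen}(\theta,k)$$
and gives the principal $v^0(\theta,k)+p_kv^1(\theta,k)$. All data are measurable, $\operatorname{pay}$ and $v^0$ are integrable, and $\operatorname{pen}\ge0$ and $v^1$ are bounded.

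The sets $R(\theta)$ model partial verification. The term $\operatorname{pen}$ is the expected loss from an audit, so it can include missed detections and false accusations. The term $\operatorname{pay}$ is net of any cost of lying.

**Agents' strategies.** A *report strategy* $Q$ assigns to each $\theta$ a distribution on $R(\theta)$. It induces a report distribution $x(Q)\in\Delta_m$. Let $Eqi(p)$ be the set of strategies under which almost every type best responds to $p$, and put
$$D(p)=\{x(Q):Q\in Eqi(p)\}.$$

**Principal's utility.** Per agent, the *audit load* and the principal's payoff are
$$C(p,Q)=p\cdot x(Q),\qquad V(p,Q)=\int\sum_kQ_{\theta,k}\big(v^0(\theta,k)+p_kv^1(\theta,k)\big)\,d\mu .$$

**Principal's strategies.** An *audit strategy* is a map $\pi:\Delta_m\to[0,1]^m$. If the empirical distribution of reports is $x$, each agent who reported $k$ is audited with probability $\pi_k(x)$. The strategy is *$b$-feasible* if
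$$\pi(x)\cdot x\le b\quad\text{for all }x\in\Delta_m .$$
Thus the capacity applies whatever the agents report, as it does for the budgeted dictator strategies of [6]. The strategy may be discontinuous and may depend on $n$.

**Equilibria.** Given a profile $(Q^1,\dots,Q^n)$, let $p^a_k$ be the probability that agent $a$ is audited if she reports $k$. This accounts for her own effect on the empirical distribution. The profile is a *Bayes–Nash equilibrium* if $Q^a\in Eqi(p^a)$ for all $a$. Define
$$V_n(\pi)=\inf_{\text{equilibria}}\frac1n\sum_aV(p^a,Q^a),\qquad \mathrm{OPT}_n(b)=\sup_{\pi\ b\text{-feasible}}V_n(\pi).$$

In the continuum, $Q$ is a *Wardrop equilibrium* of $\pi$ if $Q\in Eqi(p)$ for its audit vector $p=\pi(x(Q))$. Let $V_\infty(\pi)$ be the infimum of $V(p,Q)$ over these equilibria. Let $\mathrm{OPT}(b)$ be the supremum of $V_\infty(\pi)$ over *continuous* $b$-feasible strategies.

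**Proposition 1 (Finite populations impose continuity).** *The following hold in every audit game.*

1. *For every $n$ and $b$-feasible $\pi$, there is a continuous $b$-feasible strategy whose Wardrop equilibria are exactly the symmetric Bayes–Nash equilibria of $\pi$, with the same payoffs.*
2. *Every continuous $\pi$ has a Wardrop equilibrium, and $\liminf_nV_n(\pi)\ge V_\infty(\pi)$.*

*Consequently, $\mathrm{OPT}_n(b)\le\mathrm{OPT}(b)$ for every $n$, and $\mathrm{OPT}_n(b)\to\mathrm{OPT}(b)$.*

The proofs of the proposition and of all lemmas appear in the appendices.

## 3 Optimal Audits in Regular Games

Call report $k$ *safe* if $\operatorname{pen}(\theta,k)=0$ and $v^1(\theta,k)\le0$ for all $\theta$, and *risky* otherwise. Auditing a safe report is useless, so we fix its audit probability at zero. Audit vectors then form a cube $I=[0,1]^d$, where $d$ is the number of risky reports. Distances in $I$ are in the sup norm.

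**Definition 1.** A game is *regular* if, for each $p\in I$, almost every type has a unique best report, and the resulting map $D:I\to\Delta_m$ is injective.

In a regular game we write $C(p)$ and $V(p)$ for the load and payoff under best responses. These functions and $D$ are continuous by dominated convergence.

**Lemma 1.** *Suppose that every type has an available safe report, and that each risky report is available with positive penalty to a positive mass of types. Add to the payments an independent, integrable private shock with everywhere positive density on $\mathbb R^m$. The resulting game is regular.*

Let $\mathcal R_b$ be the set of vectors joined to $0$ by a path in $\{p\in I:C(p)<b\}$. Let $\mathcal R_b^+$ be the connected component of $0$ in $\{p\in I:C(p)\le b\}$, which is compact.

**Theorem 1 (Reachability).** *In a regular game, for every $b>0$,*
$$\sup_{p\in\mathcal R_b}V(p)\ \le\ \mathrm{OPT}(b)\ \le\ \max_{p\in\mathcal R_b^+}V(p).\tag{1}$$
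*The three quantities are equal for all but countably many $b$. For every $v$,*
$$\inf\{b>0:\mathrm{OPT}(b)>v\}=\inf_\gamma\max_{s\in[0,1]}C(\gamma(s)),\tag{2}$$
*where $\gamma$ ranges over paths in $I$ with $\gamma(0)=0$ and $V(\gamma(1))>v$.*

*Moreover, arbitrarily close to each point of $\mathcal R_b$ there is a vector that is the unique Wardrop equilibrium audit vector of some continuous $b$-feasible $\pi$. This vector attracts every solution in $I$ of the belief adjustment process $\dot p=\pi(D(p))-p$.*

By comparison, a principal who selects the equilibrium can optimize over all of $\{C\le b\}$. Adversarial selection confines her to the part connected to $0$. The proof rests on two lemmas, neither of which assumes regularity.

### 3.1 Every strategy has a reachable equilibrium

Multiply a feasible strategy by $s\in[0,1]$. It remains feasible, and at $s=0$ nobody is audited. A connected set of equilibria links the two ends of this family.

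**Lemma 2 (Scaling).** *Let $\pi$ be continuous and $b$-feasible. There is a connected set $Z\subseteq I$ that contains $0$ and the audit vector of a Wardrop equilibrium of $\pi$, such that each $p\in Z$ has some $Q\in Eqi(p)$ with $C(p,Q)\le b$.*

### 3.2 Turning a path into a strategy

**Definition 2.** A *$\delta$-decoder* is a continuous map $\psi:\Delta_m\to I$ with $\|\psi(x)-p\|\le\delta$ whenever $p\in I$ and $x\in D(p)$.

**Lemma 3 (Steering).** *Suppose the game has a $\delta$-decoder, and let $\delta<r\le1/4$. Let $\gamma$ be a path in $I$ from $0$ to $p^*$. Assume that $C(p,Q)<b-2r$ for all $p\in I$ within distance $4r$ of $\gamma$ and all $Q\in Eqi(p)$.*

*Then there is a continuous $b$-feasible $\pi$ all of whose Wardrop equilibria have audit vectors within $4r$ of $p^*$. If the game is regular and $\delta=0$, the equilibrium audit vector is unique and attracts every solution in $I$ of $\dot p=\pi(D(p))-p$.*

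The strategy infers from the reports which audit vector the agents anticipated. It then moves away from that vector along a vector field that vanishes only near the target. Far from the path, the field points toward almost no auditing, which is always affordable. Near the path, the budget has slack, so every direction is affordable. This freedom lets us drag the field's only zero along the path to the target.

**Proof of Theorem 1.** The set $Z$ of Lemma 2 lies in $\mathcal R_b^+$, which gives the upper bound in (1).

For the lower bound, $D$ is a continuous injection of a compact set, so its inverse is continuous on the closed set $D(I)$. The Tietze theorem extends this inverse to a $0$-decoder. Let $p^*\in\mathcal R_b$, and take a path from $0$ to $p^*$ on which $C<b$. By uniform continuity, Lemma 3 applies for all small $r$. Letting $r\to0$ proves the lower bound and the last assertion.

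Let $b'>b$. The set $\{C<b'\}$ is open in $I$, so its components are path connected. Hence $\mathcal R_b^+\subseteq\mathcal R_{b'}$. Writing $\Phi(b)=\sup_{\mathcal R_b}V$, we get
$$\Phi(b)\le\mathrm{OPT}(b)\le\max_{\mathcal R_b^+}V\le\Phi(b').$$
The monotone function $\Phi$ has at most countably many discontinuities, and equality holds in (1) elsewhere. The same inequalities show that the left side of (2) is $\inf\{b>0:\Phi(b)>v\}$. By the definition of $\mathcal R_b$, this equals the right side. $\square$

## 4 Optimal Audits with Ordered Types

We now take the budgeted model of [6], with the assumptions made there. It is not regular and needs a separate argument.

Types lie in $[m]$ and have a full-support prior $q$. Every report is available. Report $k$ pays $\operatorname{pay}(k)$, and an audit costs the agent $\operatorname{pen}(k)$ if the report is false and nothing otherwise. The assumptions are:

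- $0<\operatorname{pay}(0)<\dots<\operatorname{pay}(m-1)$;
- $\operatorname{pen}(k)\ge\operatorname{pay}(k)$, and $\operatorname{pay}(k)/\operatorname{pen}(k)$ is nondecreasing in $k$;
- the principal's valuation $\operatorname{val}(j,k)$ is nonincreasing in $k$ for $k\ge j$.

The principal receives $\operatorname{val}(j,k)-\alpha U_{j,k}(p)$ when type $j$ reports $k$. The case $\alpha=1$ is her utility, and $\alpha=0$ is social welfare.

As in [6], let $\rho_k(u)=(\operatorname{pay}(k)-u)/\operatorname{pen}(k)$ be the audit probability at which a false report $k$ is worth $u$. Since $\rho_k(u)=\frac{\operatorname{pay}(k)}{\operatorname{pen}(k)}\big(1-\frac u{\operatorname{pay}(k)}\big)$,
$$\rho_i(u)\le\rho_k(u)\qquad\text{for }i\le k\text{ and }0\le u\le\operatorname{pay}(i).\tag{3}$$

Set $\operatorname{pay}(-1)=0$. Suppose the best lie is worth $u\in[\operatorname{pay}(i-1),\operatorname{pay}(i))$, the types below $i$ report $i$, and the rest are truthful. The least load that supports this, and the resulting payoff, are
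$$c_i(u)=\sum_{j<i}q_j\rho_i(u)+\sum_{k\ge i}q_k\rho_k(u),$$
$$\varphi(u)=\sum_{j<i}q_j\big(\operatorname{val}(j,i)-\alpha u\big)+\sum_{j\ge i}q_j\big(\operatorname{val}(j,j)-\alpha\operatorname{pay}(j)\big).$$
Each $c_i$ is affine and strictly decreasing. The function $\varphi$ is nonincreasing on $[0,\operatorname{pay}(m-1))$, because each type's contribution is. The truthful payoff is $\varphi(0)$.

**Definition 3 (Barriers).** For $1\le i\le m-1$, let $\beta_i=c_i(\operatorname{pay}(i-1))$. If $b>\max_i\beta_i$, set $u^*(b)=0$. Otherwise, let $\iota$ be the largest index with $\beta_\iota\ge b$, and let $u^*(b)$ solve $c_\iota(u)=b$.

In the second case, $u^*(b)\in[\operatorname{pay}(\iota-1),\operatorname{pay}(\iota))$. Indeed, $c_\iota(\operatorname{pay}(\iota))$ is zero if $\iota=m-1$, and is at most $\beta_{\iota+1}<b$ otherwise. The definition has the same meaning as Theorem 1: start with no audits, and lower the value of lying until the load first reaches the budget.

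> **Algorithm 1: Tilted water-filling $\pi_n$**
>
> **Input:** $n$, $b$, $\operatorname{pay}$, $\operatorname{pen}$, and the observed report distribution $x$.
>
> 1. Set $\epsilon=6\operatorname{pay}(m-1)\sqrt{m/n}\,/\,b$.
> 2. Let $f_k(w)=\max\{0,\rho_k(w-\epsilon k)\}$.
> 3. Find the least $w(x)\ge\epsilon(m-1)$ with $\sum_kx_kf_k(w(x))\le b$.
> 4. Audit report $k$ with probability $f_k(w(x))$.

This strategy is $b$-feasible and does not use $q$, $\operatorname{val}$ or $\alpha$. The tilt $\epsilon k$ draws liars toward low reports, which are the cheapest to audit by (3).

**Theorem 2 (Ordered types).** *Let $0<b\le1$ and*
$$\eta_n=\frac{6m^{3/2}\operatorname{pay}(m-1)}{b\operatorname{pay}(0)\sqrt n}.$$
*Then $\mathrm{OPT}(b)=\varphi(u^*(b))$, and whenever $\eta_n<b$,*
$$\varphi\big(u^*(b-\eta_n)\big)\le V_n(\pi_n)\le\mathrm{OPT}_n(b)\le\varphi\big(u^*(b)\big).$$
*For a fixed game and budget, the two ends differ by $O(n^{-1/2})$. Truth-telling can be made the unique Bayes–Nash equilibrium for all large $n$ if $b>\max_i\beta_i$, and for no $n$ otherwise.*

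**Lemma 4.** *Every continuous $b$-feasible strategy has a Wardrop equilibrium with payoff at most $\varphi(u^*(b))$. If $b\le\max_i\beta_i$, it has such an equilibrium in which all types below $\iota$ lie.*

**Lemma 5.** *If $\eta_n<b\le1$, every Bayes–Nash equilibrium of $\pi_n$ has payoff at least $\varphi(u^*(b-\eta_n))$. If also $b-\eta_n>\max_i\beta_i$, every such equilibrium is truthful.*

**Proof of Theorem 2.** Lemmas 4 and 5, with Proposition 1, give the displayed inequalities and the claim about truth-telling. They also give $\mathrm{OPT}(b)\le\varphi(u^*(b))$.

Lowering $b$ slightly changes neither the case in Definition 3 nor the index $\iota$. So $\varphi\circ u^*$ is affine on an interval $[b-\eta,b]$ with $\eta>0$. This gives the rate and the value of the limit. $\square$

**Remark 1.** The threshold in [6, §5.1] is $\beta_{m-1}$. In the introductory example, $\beta_2=1/101$, and auditing every honest claim of $100$ or $101$ has load $0.02$. However,
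$$\beta_1=0.99\cdot\tfrac{99}{100}+0.01\cdot\tfrac{100}{101}>0.99 .$$

## 5 Hardness of Optimal Audits

With ordered types, one parameter describes the best path. In general, audit rates may have to rise and fall repeatedly along it, and this can encode a computation.

A *linear game* has finitely many groups of agents. Each member has a private parameter $t$, uniform on $(0,1)$. The data $R$, $\operatorname{pen}$, $v^0$ and $v^1$ depend only on the group. Within a group, the payments of the available reports are affine in $t$ with distinct slopes. All masses and coefficients are rational. The *compliance* objective is the fraction of agents who make a safe report.

**Theorem 3 (Hardness).**

1. *Given a regular linear game and rationals $v$ and $b,\eta>0$, distinguishing $\mathrm{OPT}(b)\ge v$ from $\mathrm{OPT}(b+\eta)\le v-\eta$ is PSPACE-complete.*
2. *Fix a rational $\varepsilon\in(0,1/2)$. For the compliance objective, it is PSPACE-hard to distinguish*
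$$\mathrm{OPT}(b)\ge1-\varepsilon\qquad\text{from}\qquad\mathrm{OPT}\big((2-\varepsilon)b\big)\le\varepsilon .$$
*This holds for regular linear games, and also for games with finitely many explicitly listed types.*

If the principal could select the equilibrium, the first problem would be in NP, since a single audit vector would be a certificate.

### 5.1 The reduction

Take sets numbered $1,\dots,N$ over a nonempty universe $E$, and two covers $J_0,J_1\subseteq\{1,\dots,N\}$. Consider sequences of covers from $J_0$ to $J_1$ in which each step adds or removes one set. Let $K^*$ be the least possible size of the largest cover in such a sequence, so $1\le K^*\le N$. Hirahara and Ohsaka [11, Theorem 1.1] prove that, for each fixed $\varepsilon'>0$, it is PSPACE-hard to distinguish $K^*\le K$ from $K^*>(2-\varepsilon')K$, where $K$ is part of the input.

Our game has $d=N+3$ risky reports: one for each set $j$, and three more called $z_1,z_2,z_3$. Let $G=|E|+3N+1$. Let $h=2^{-L}$ be the largest power of $1/2$ with $h\le1/(20NG)$, and let $\ell=h^2$. A small $\nu>0$ is fixed below. Give the risky reports the distinct slopes $s_k\in\{\nu/d,2\nu/d,\dots,\nu\}$.

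Each group in the table has a safe report worth $0$ and some risky *options*. An option $k$ with *threshold* $\tau_k$ is worth
$$1+s_kt-p_k/\tau_k .$$

| Group | Options and thresholds | Mass |
|---|---|---|
| Meter $(j,i)$, $1\le i\le L$ | $j$ with $2^i\ell$ | $2^{-i}/\ell$, doubled if $i=L$ |
| Element $e\in E$ | each set $j$ containing $e$, with $1$ | $N/h$ |
| Ratchet $j$ | $j$ with $\ell$; $z_1$ with $\nu$ | $N/\ell$ |
| Gate $(k,k')$ | $k$ with $1/2$; $k'$ with $h/2$ | $2N$ |
| Crowd | $z_1,z_2$ with $1/2$; each $j$ with $\ell$; $z_3$ with $\nu$ | $M/\varepsilon$ |

The gates are $(z_1,j)$ for $j\in J_0$, $(z_2,j)$ for $j\in J_1$, and $(z_1,z_2)$. In addition, each risky report $k$ has a *probe* group of mass $1/(4d)$. Its members get $t-p_k$ from $k$, and $0$ from a safe report that no other group can use.

Here $M$ is the total mass outside the crowd, which does not depend on $\nu$. Set $\nu=\min\{h^3,\varepsilon/(8M)\}$. The prior is obtained by dividing the masses by $M'=M+M/\varepsilon$. In the finite-type version, $t$ is instead uniform on the midpoints of $T=\lceil5/\nu^2\rceil$ equal subintervals of $(0,1)$. For fixed $\varepsilon$, the numbers $1/h$, $M$, $1/\nu$ and $T$ are polynomially bounded.

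Think of set $j$ as selected when $p_j\le h$. The element groups force the selected sets to form a cover, and the meters charge about one unit for each. The ratchets stop the principal from avoiding this charge by returning $p_j$ to zero. The gates force visits to $J_0$ and then $J_1$.

The next two lemmas hold in both versions. They measure loads before division by $M'$.

**Lemma 6 (Soundness).** *Suppose a path in $I$ starts at $0$, and each of its points has a best response with load less than $K^*$. Then no member of the crowd makes a safe report in any best response to its endpoint.*

**Lemma 7 (Completeness).** *There is a path from $0$ such that every best response to every vector within $\nu^2$ of it has load at most $K^*+2$. Within $\nu^2$ of its endpoint, the whole crowd makes a safe report.*

### 5.2 Proof of Theorem 3

*Hardness.* Take $\varepsilon'=\varepsilon/2$. We may assume $K\ge12/\varepsilon$, since otherwise the covers of size at most $K$ can be searched in polynomial time. Set $b=(K+3)/M'$.

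In the linear version, the fraction of probe group $k$ that makes a safe report is $p_k$. In the finite version, it is within $1/T$ of $p_k$. Reading these fractions from $x$ and truncating them at $1$ gives a decoder with $\delta=0$ or $\delta=1/T$, respectively. In particular, the linear version is regular.

Suppose $K^*\le K$, and put $r=\nu^2/4>\delta$. Since $\nu M'<1$, we have $(K^*+2)/M'<b-2r$. Lemmas 7 and 3 give a continuous $b$-feasible strategy under which the crowd complies in every Wardrop equilibrium. Thus $\mathrm{OPT}(b)\ge1/(1+\varepsilon)\ge1-\varepsilon$.

Suppose instead that $K^*>(2-\varepsilon/2)K$. Then $(2-\varepsilon)(K+3)<K^*$. In both versions, the set of vectors that have a best response of load at most $(2-\varepsilon)b$ is semialgebraic. Its connected components are therefore path connected. By Lemmas 2 and 6, every continuous $(2-\varepsilon)b$-feasible strategy has an equilibrium in which no member of the crowd complies. Hence $\mathrm{OPT}((2-\varepsilon)b)\le M/M'\le\varepsilon$.

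This proves part 2. Taking $\varepsilon=1/4$, $v=3/4$ and $\eta=\min\{b,1\}/2$ gives the hardness in part 1.

*Membership.* In a linear game, the members of a group who choose a given report form an interval of values of $t$. Its endpoints are maxima and minima of affine functions of $p$. So $C$ and $V$ can be evaluated in polynomial time, and they have a Lipschitz constant $\Lambda\ge1$ computable in polynomial time.

Cover $I$ by a grid of mesh at most $\eta/(4\Lambda)$, and call corners of a common cell adjacent. Accept if some walk from $0$, through grid points with $C\le b+\eta/4$, reaches a point with $V\ge v-\eta/4$. By Savitch's theorem, this can be decided in polynomial space.

If $\mathrm{OPT}(b)\ge v$, then by (1) the corners of the closed cells that meet $\mathcal R_b^+$ contain such a walk. Conversely, such a walk gives a polygonal path on which $C\le b+\eta/2$. Then (1) gives $\mathrm{OPT}(b+\eta)\ge v-\eta/4$. $\square$

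## 6 Discussion and Future Work

The audit load at a desired outcome can greatly understate the capacity needed to guarantee it. An anonymous auditor must be able to afford the most expensive point on the best route from no enforcement, even if that point is never played.

Several questions remain. Lemma 2 holds in every game, but we have matched it only for regular games and for the ordered model, and approximately for games with a decoder. An exact formula for arbitrary finite-type games is open. We give a convergence rate in $n$ only for the ordered model. Our guarantees concern Bayes–Nash equilibria, and agents with a correlating device may be able to do more harm. Finally, the barriers $\beta_i$ depend on the gaps between consecutive payments, which suggests designing the payment schedule together with the audits.

## References

[1] J. Barthélemy and E. Mengus. Time-consistent implementation in macroeconomic games. *Theoretical Economics* 19, 2024.

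[2] M. Bassetto. Equilibrium and government commitment. *Journal of Economic Theory* 124, 2005.

[3] M. Bassetto and C. Phelan. Tax riots. *Review of Economic Studies* 75, 2008.

[4] S. Berry, A. Gandhi and P. Haile. Connected substitutes and invertibility of demand. *Econometrica* 81, 2013.

[5] F. E. Browder. On continuity of fixed points under deformations of continuous mappings. *Summa Brasiliensis Mathematicae* 4, 1960.

[6] S. Das, F.-Y. Yu and Y. Zhang. Optimally auditing adversarial agents. arXiv:2604.25085, 2026.

[7] R. Ebrahimi and M. Franceschetti. Strategic classification has a missing lever: audit risk. arXiv:2609.22534, 2026.

[8] A. Estornell, S. Das and Y. Vorobeychik. Incentivizing truthfulness through audits in strategic classification. *AAAI*, 2021.

[9] P. W. Goldberg, C. H. Papadimitriou and R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. *ACM Transactions on Economics and Computation* 1, 2013.

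[10] E. J. Green. Continuum and finite-player noncooperative models of competition. *Econometrica* 52, 1984.

[11] S. Hirahara and N. Ohsaka. Optimal PSPACE-hardness of approximating set cover reconfiguration. *ICALP*, 2024. arXiv:2402.12645.

[12] S. Kapon, L. Del Carpio and S. Chassang. Using divide-and-conquer to improve tax collection. NBER Working Paper 30218, 2022.

[13] M. Kleiman and B. Kilmer. The dynamics of deterrence. *PNAS* 106, 2009.

[14] A. Mas-Colell. A note on a theorem of F. Browder. *Mathematical Programming* 6, 1974.

[15] J. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

[16] Q. Valenzuela-Stookey and F. Poggi. Market-based mechanisms. Working paper, 2021.

## A Proofs in Section 2

**Proof of Proposition 1.** For part 1, let $Y$ be multinomial with $n-1$ trials and probabilities $x$. Define
$$\tilde\pi_k(x)=\mathbb E\,\pi_k\big((e_k+Y)/n\big).$$
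This is a polynomial in $x$. It is the audit probability of an agent who reports $k$ while the others report independently according to $x$. So the equilibria and payoffs correspond as claimed. If $X$ is the empirical distribution of $n$ such reports, symmetry gives $\tilde\pi(x)\cdot x=\mathbb E[\pi(X)\cdot X]\le b$.

For part 2, give the convex set of report strategies the weak\* topology of $L^\infty(\mu)^m$, in which it is compact and metrizable. Let
$$\operatorname{gap}(p,Q)=\int\Big(\max_{k\in R(\theta)}U_{\theta,k}(p)-\sum_kQ_{\theta,k}U_{\theta,k}(p)\Big)d\mu ,$$
which vanishes exactly when $Q\in Eqi(p)$. The maps $x$, $V$ and $\operatorname{gap}$ are affine and continuous in $Q$. The last two are Lipschitz in $p$, uniformly in $Q$. Hence $D$ has a closed graph and nonempty convex values. Kakutani's theorem, applied to $x\mapsto D(\pi(x))$, gives a Wardrop equilibrium.

Now take any $n$-agent profile, with $n\ge2$. Put $\bar Q=\frac1n\sum_aQ^a$ and $\bar x=x(\bar Q)$. The reports are independent, so their empirical distribution $X$ satisfies $\mathbb E\|X-\bar x\|_2^2\le1/n$. Let $X^{a,k}$ be the empirical distribution after agent $a$'s report is replaced by $k$. Then
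$$\mathbb E\|X^{a,k}-\bar x\|_1\le\sqrt{m/n}+2/n\le2\sqrt{m/n}.\tag{4}$$
By uniform continuity of $\pi$, it follows that $\max_a\|p^a-\pi(\bar x)\|\to0$, uniformly over profiles. Along any sequence of equilibria with $n\to\infty$, therefore,
$$\operatorname{gap}(\pi(\bar x),\bar Q)\to0,\qquad\frac1n\sum_aV(p^a,Q^a)-V(\pi(\bar x),\bar Q)\to0 .$$
Every subsequential limit of $\bar Q$ is thus a Wardrop equilibrium, and the payoffs converge to its payoff along that subsequence. This proves part 2. Part 1 gives $\mathrm{OPT}_n\le\mathrm{OPT}$, and part 2 gives $\liminf_n\mathrm{OPT}_n\ge\mathrm{OPT}$. $\square$

## B Proofs in Section 3

**Proof of Lemma 1.** Ties have probability zero because the shock has a density. For injectivity we follow [4]. Let $p\ne p'$, and assume without loss of generality that $S=\{k:p'_k>p_k\}$ is nonempty.

In passing from $p$ to $p'$, no report in $S$ improves and no other report worsens. So almost no agent switches into $S$ from outside it. Fix $k\in S$ and a type for which $k$ is available with positive penalty. For a nonempty open set of shocks, this type chooses $k$ under $p$ and a safe report under $p'$. The total mass reporting in $S$ therefore falls strictly, and $D(p)\ne D(p')$. $\square$

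**Proof of Lemma 2.** We use the Browder–Mas-Colell theorem [5, 14]: if $\Gamma:[0,1]\times\Delta_m\rightrightarrows\Delta_m$ has a closed graph and nonempty convex values, then $\{(s,x):x\in\Gamma(s,x)\}$ has a connected subset that meets both $s=0$ and $s=1$.

Apply it to $\Gamma(s,x)=D(s\pi(x))$. Let $Z$ be the image of the connected subset under $(s,x)\mapsto s\pi(x)$. At $s=0$ we obtain $0$, and at $s=1$ we obtain an equilibrium audit vector of $\pi$. Each point $p=s\pi(x)$ of $Z$ has $x\in D(p)$ and $p\cdot x\le sb\le b$. $\square$

**Proof of Lemma 3.** *The vector field.* Clip each coordinate of $\gamma$ to $[2r,1-2r]$. This gives a path from $p^0=(2r,\dots,2r)$ to a point $p^1$ with $\|p^1-p^*\|\le2r$. Let $O$ be the open $r$-neighborhood of the clipped path. It is connected, is contained in $(r,1-r)^d$, and lies within $3r$ of $\gamma$.

There is a diffeomorphism $H$ of $\mathbb R^d$ that is the identity outside a compact subset of $O$ and has $H(p^1)=p^0$. This is the homogeneity lemma [15, §4]. Indeed, such diffeomorphisms form a group. Its orbits in $O$ are open, as one sees by flowing along constant vector fields multiplied by a bump function. Since $O$ is connected, there is only one orbit.

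Define
$$g(p)=H'(p)^{-1}\big(p^0-H(p)\big).$$
This field is continuous, vanishes only at $p^1$, and equals $p^0-p$ outside $O$. Let $\kappa>0$ be the minimum of $\|g\|$ on $\{p\in I:\|p-p^1\|\ge r\}$. Put
$$\hat g=\frac g{\max\{\|g\|,\kappa\}},\qquad F(p)=p+r\hat g(p).$$
If $p\in O$, then $F(p)\in I$. If $p\in I\setminus O$, then $p$ is at distance at least $r$ from both $p^0$ and $p^1$. In that case $F(p)$ is the point of the segment $[p,p^0]$ at distance $r$ from $p$. So $F$ maps $I$ continuously into $I$.

*The strategy.* The hypothesis implies $b>2r$, so $p^0\cdot x<b$ for every $x$. Let $\psi$ be the decoder, and define
$$\pi(x)=p^0+\sigma(x)\big(F(\psi(x))-p^0\big),\qquad\sigma(x)=\frac{b-p^0\cdot x}{\max\{b,\,F(\psi(x))\cdot x\}-p^0\cdot x}.$$
Then $\sigma$ is continuous with values in $(0,1]$, and $\pi$ is continuous and $b$-feasible. Also, $\pi(x)=F(\psi(x))$ whenever $F(\psi(x))\cdot x\le b$.

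*The key identity.* Let $p\in I$, $x\in D(p)$ and $\hat p=\psi(x)$. We claim that
$$\pi(x)-\hat p=\lambda\,\hat g(\hat p)\quad\text{for some }\lambda\ge r.\tag{5}$$
If $\hat p\notin O$, this holds because $\pi(x)$ lies between $F(\hat p)$ and $p^0$. If $\hat p\in O$, then $p$ is within $4r$ of $\gamma$ and $\|F(\hat p)-p\|\le2r$. So $F(\hat p)\cdot x\le p\cdot x+2r<b$, and (5) holds with $\lambda=r$.

*Equilibria.* In a Wardrop equilibrium, $p=\pi(x)$. By (5),
$$r\|\hat g(\hat p)\|\le\|p-\hat p\|\le\delta<r.$$
Thus $\|\hat g(\hat p)\|<1$, which forces $\|\hat p-p^1\|<r$. It follows that $\|p-p^*\|<4r$. If $\delta=0$, the same inequality gives $g(p)=0$, so $p=p^1$.

*Stability.* In a regular game with $\delta=0$, (5) says that $\pi(D(p))-p=\omega(p)g(p)$, where $\omega(p)\ge r/\max_I\|g\|>0$. Along a solution of the adjustment process,
$$\tfrac d{dt}\big(H(p)-p^0\big)=-\omega(p)\big(H(p)-p^0\big).$$
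Hence $H(p)\to p^0$, and so $p\to p^1$. $\square$

## C Proofs in Section 4

A best-responding type $j$ never reports below $j$, and she obtains at least $\operatorname{pay}(j)$. So she contributes at most $\operatorname{val}(j,j)-\alpha\operatorname{pay}(j)$ to the principal.

**Proof of Lemma 4.** If $b>\max_i\beta_i$, the observation above suffices. Otherwise write $u^*=u^*(b)$. Consider the game in which types below $\iota$ may only make reports $k\ge\iota$. By Proposition 1, the given strategy has a Wardrop equilibrium $Q$ in this game. Let $p$ be its audit vector and $x$ its report distribution, and put
$$u=\max_{k\ge\iota}\big(\operatorname{pay}(k)-p_k\operatorname{pen}(k)\big).$$

Suppose that $u<u^*$. Since $u^*<\operatorname{pay}(\iota)$, all types $j\ge\iota$ are truthful. Also, $p_k\ge\rho_k(u)>\rho_k(u^*)$ for every $k\ge\iota$. Using (3),
$$p\cdot x>\sum_{k\ge\iota}x_k\rho_k(u^*)\ge c_\iota(u^*)=b,$$
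which contradicts feasibility.

Hence $u\ge u^*\ge\operatorname{pay}(\iota-1)$. The forbidden reports are worth at most $\operatorname{pay}(\iota-1)$, so $Q$ is also an equilibrium of the unrestricted game. Each type $j<\iota$ lies and contributes at most $\operatorname{val}(j,\iota)-\alpha u^*$. Summing over all types gives at most $\varphi(u^*)$. $\square$

**Proof of Lemma 5.** Write $P=\operatorname{pay}(m-1)$ and $\eta=\eta_n=\epsilon m/\operatorname{pay}(0)$. For $w\ge\epsilon(m-1)$, we have $f_k(w)\le\operatorname{pay}(k)/\operatorname{pen}(k)\le1$.

*The water level is Lipschitz.* Suppose $w=w(x)>w'=w(x')$. Then the budget binds at $x$, so $\sum_kx_kf_k(w)=b$. Whenever $f_k(w)>0$,
$$f_k(w')=f_k(w)+\frac{w-w'}{\operatorname{pen}(k)}\ge f_k(w)\Big(1+\frac{w-w'}P\Big).$$
Therefore
$$b\Big(1+\frac{w-w'}P\Big)\le\sum_kx_kf_k(w')\le b+\|x-x'\|_1 .$$
So $w(\cdot)$ is $(P/b)$-Lipschitz in the $\ell_1$ norm.

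*Interim utilities.* Fix an equilibrium with mean report distribution $\bar x$. Put $\bar w=w(\bar x)$ and $u=\bar w+\epsilon/3$. At water level $w$, a false report $k$ is worth $\min\{\operatorname{pay}(k),w-\epsilon k\}$. By (4) and the Lipschitz bound, its expected value $\hat U^a_k$ to agent $a$ satisfies
$$\big|\hat U^a_k-\min\{\operatorname{pay}(k),\bar w-\epsilon k\}\big|\le\epsilon/3.\tag{6}$$
In particular, no lie is worth more than $u$. If $u<\operatorname{pay}(0)$, everyone is truthful and we are done.

*The budget at $\bar x$.* Assume $u\ge\operatorname{pay}(0)$. Since $\eta<1$, we have $\epsilon m<\operatorname{pay}(0)$. So $\bar w>\epsilon(m-1)$, and the budget binds at $\bar x$. As $\bar w-\epsilon k\ge u-\epsilon m$ and $\operatorname{pen}(k)\ge\operatorname{pay}(0)$,
$$b=\sum_k\bar x_kf_k(\bar w)\le\sum_k\bar x_k\max\{0,\rho_k(u)\}+\eta.\tag{7}$$
Because $\eta<b$, this forces $u<P$. Choose $i\ge1$ with $\operatorname{pay}(i-1)\le u<\operatorname{pay}(i)$.

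*The reports.* Types $j\ge i$ are truthful. For $k>i$, (6) gives
$$\hat U^a_k\le\bar w-\epsilon i-2\epsilon/3<\bar w-\epsilon i-\epsilon/3\le\hat U^a_i .$$
So each type $j<i$ reports in $\{j,\dots,i\}$ and obtains at most $u$. The principal's payoff is therefore at least $\varphi(u)$.

Moreover, $\bar x_k=q_k$ for $k>i$, $\bar x_i\le\sum_{j\le i}q_j$, and $\rho_k(u)\le0$ for $k<i$. Thus (7) yields
$$b-\eta\le c_i(u)\le\beta_i.$$
This is impossible if $b-\eta$ exceeds every barrier. Otherwise, Definition 3 gives $u\le u^*(b-\eta)$, and the claim follows because $\varphi$ is nonincreasing. $\square$

## D Proofs in Section 5

Call $p_k/\tau_k$ the *ratio* of option $k$. Since $0<s_kt<\nu$, every best response of a group in the table has three properties.

- **(F1)** If some option has ratio at most $1$, no member makes the safe report.
- **(F2)** A chosen option has ratio less than $1+\nu$.
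- **(F3)** The ratio of a chosen option exceeds the group's smallest ratio by at most $\nu$.

Note also that the meters $(j,i),\dots,(j,L)$ have total mass $2^{1-i}/\ell$, and that $2^L\ell=h$.

**Proof of Lemma 6.** Let $p(s)$, $s\in[0,1]$, be the path. By (F1) and (F2), each of the following forces a load of at least $N\ge K^*$, and so never occurs on the path:

- **(a)** $p_j>h$ for all sets $j$ containing some element $e$;
- **(b)** $p_j=\ell$ for some set $j$, while $p_{z_1}\ge1/2$;
- **(c)** $p_k=1/2$ and $p_{k'}>h$ for some gate $(k,k')$.

Suppose that a member of the crowd makes the safe report at $s=1$. By (F1), at that point $p_{z_1},p_{z_2}>1/2$ and $p_j>\ell$ for all $j$. Let $s_0$ be the last time at which $p_{z_1}=1/2$. Excluding (b) gives $p_j>\ell$ throughout $[s_0,1]$.

For $s\in[s_0,1]$, let $J(s)=\{j:p_j(s)\le h\}$. Excluding (a) shows that $J(s)$ is a cover. For $j\in J(s)$, choose $i$ with $2^{i-1}\ell<p_j\le2^i\ell$. By (F1), the meters $(j,i),\dots,(j,L)$ all report $j$, and they contribute load at least $1$. Hence $|J(s)|<K^*$.

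Form the graph whose vertices are the covers of size less than $K^*$, with edges for adding or removing one set. Two nested covers in this graph lie in the same component. By continuity, $J(s')\subseteq J(s)$ for all $s'$ near $s$. So the component containing $J(s)$ is locally constant, and hence constant on $[s_0,1]$.

Excluding (c) at time $s_0$ gives $J_0\subseteq J(s_0)$ and $p_{z_2}(s_0)\le h<1/2$. Thus $p_{z_2}(s_1)=1/2$ for some $s_1>s_0$, and excluding (c) there gives $J_1\subseteq J(s_1)$. Then $J_0$ and $J_1$ lie in the same component, contradicting the definition of $K^*$. $\square$

**Proof of Lemma 7.** Call a coordinate *parked* when it equals $(1+2\nu)\ell$. The path moves one coordinate at a time, in five stages.

1. Raise each $j\notin J_0$ to $1$. Then raise each $j\in J_0$ until it is parked.
2. Raise $z_1$ to $1$.
3. Follow an optimal sequence of covers from $J_0$ to $J_1$. Add a set by lowering its coordinate from $1$ until it is parked, and remove a set by the reverse move.
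4. Raise $z_2$ to $1$.
5. Raise $z_3$ to $1$.

Let $p\in I$ be within $\nu^2$ of a point of this path. Since $\nu\le h^3\le\ell$ and every threshold is at least $\nu$, we have the following bounds.

- A coordinate that is parked on the path has $(1+\nu)\ell\le p_j\le(1+3\nu)\ell\le2\ell$.
- A coordinate at $0$ on the path has ratio at most $\nu$ in every group.
- A coordinate at $1$ on the path is not chosen by any group whose threshold for it is at most $1/2$, by (F2).

We now bound the load of each kind of group.

*Meters.* If $i$ is the least index for which some member of $(j,i)$ reports $j$, then $p_j<(1+\nu)2^i\ell$ by (F2). So the meters of $j$ always have load at most $2+2\nu$. Their load is also at most $p_j/\ell$. This is at most $1+3\nu$ if $j$ is parked or lower, and at most $\nu$ if $j$ is at $0$. Their load is zero if $j$ is at $1$.

While some $j$ moves above the parked level, at most $K^*-1$ coordinates are parked. At other times, at most $K^*$ sets have coordinates different from $0$ and $1$. The total meter load is therefore at most $K^*+1+3N\nu\le K^*+5/4$.

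*Elements.* At all times, the sets of some cover are parked or lower. By (F3), a chosen option has audit probability at most $2\ell+\nu\le3\ell$. Each element group has load at most $3Nh$.

*Ratchets.* In stage 1, $z_1$ is at $0$, so a chosen option has ratio at most $2\nu$ by (F3). Afterwards $p_j\ge(1+\nu)\ell$, so by (F2) only $z_1$ can be chosen, and only if $p_{z_1}<2\nu$. In both cases the load is at most $2\nu N/\ell\le2Nh$.

*Gates.* Before $k$ moves, it is at $0$. While $k$ moves, $k'$ is parked or at $0$. In both cases the smallest ratio is at most $4h$, so a chosen option has audit probability at most $5h/2$. After $k$ has moved, only $k'$ can be chosen, and only if $p_{k'}<h$. Each gate has load at most $5Nh$.

There are at most $G$ element, ratchet and gate groups. Together they have load at most $5NhG\le1/4$.

*Crowd.* Before stage 5, $z_3$ is at $0$, so a chosen option has ratio at most $2\nu$. In stage 5, only $z_3$ can be chosen, and only if $p_{z_3}<2\nu$. The load is at most $2\nu M/\varepsilon\le1/4$. Within $\nu^2$ of the endpoint, no option can be chosen, so the whole crowd makes the safe report.

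*Probes.* Their total mass is $1/4$, which bounds their load.

These bounds sum to at most $K^*+2$. $\square$
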